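# A Short Validity Proof for the Junction Inequalities of the Multi Product Lot-Sizing Problem with Changeover Costs

Claude

*Autonomous unpublished manuscript*

| Subject Category | Descriptive Phrase |
|---|---|
| 1. Programming, integer | Validity of junction inequalities |
| 2. Inventory/Production | Several items on one machine with changeovers |

## Abstract

Magnanti and Sastry (1992) introduced junction inequalities for scheduling several items on one machine with unit capacity, 0–1 demands and changeover costs. We give a short proof of their validity that uses no single item result. It needs one convention that the original statement leaves implicit and is false without: the compensation condition applies to every period that carries only a changeover term and lies outside its item's compensating interval. We also show that the extension to skipped periods is false as printed, and we prove it under a corrected compensation condition.

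---

This paper revisits the working paper of Magnanti and Sastry (1992), which we call MS. Their Theorem 2 states that the multi item junction inequalities (JI) are valid. Its proof relies on the single item partitioning inequalities of Sastry (1991). It then bounds the production that goes uncounted in each compensating interval, and leaves the bound on the total to the reader.

We replace both parts with one direct argument. From the schedule we select a single item $s$, which fixes a target for every item. We then look at the first period in which some item's credit falls behind its production. Each alternative in the compensation condition rules out such a period. With the convention mentioned above, this proves Theorem 2 of MS. It also drops their requirement that all junctions lie in a common demand interval, so their Theorem 1 becomes a special case.

The inequalities, the compensation condition and the idea of counting lost contributions are due to MS. Examining a first production period and tracing its setup back to a changeover is a standard device in lot-sizing (see Barany, Van Roy and Wolsey (1984) and Wolsey (1989)). The model is that of Magnanti and Vachani (1990), and Gicquel and Minoux (2014) give other multi product inequalities for a related model. The work closest to MS is Sastry (1990, 1991) and Magnanti and Sastry (2002). We have not seen the full texts of these three, and the proof in MS is the only earlier proof of (JI) known to us.

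Section 1 states the model and Section 2 gives the proof. Section 3 treats the junction skip inequalities.

## 1. Problem Formulation

Each item $r$ has demand 0 or 1 in each period $1,\dots,T$. Let $D_r(t)$ be its total demand through period $t$, and let $t_{r,h}$ be the period of its $h$-th demand, with $t_{r,0}=0$. The binary variables $w_{rt}$, $y_{rt}$ and $z_{rt}$ indicate production, setup and changeover, and $y_{r0}=0$. Every feasible solution satisfies, for all $r$ and $t$,

$$\textstyle\sum_{u\le t}w_{ru}\ge D_r(t),\tag{1}$$

$$w_{rt}\le y_{rt},\tag{2}$$

$$z_{rt}\ge y_{rt}-y_{r,t-1},\tag{3}$$

$$\textstyle\sum_k y_{kt}\le 1.\tag{4}$$

The model of MS also fixes total production and allows at most one changeover per period. We use neither constraint.

A two item case shows the main idea.

**Example 1.** Let both items have demands in periods 5 and 6. Then

$$w_{21}+z_{22}+z_{23}+w_{24}+w_{25}+w_{26}+w_{14}+w_{15}+w_{16}\ge 2$$

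is valid. If the machine is never set up for item 2 in periods 1–3, both units of item 2 are counted. Otherwise, consider the first of these periods in which it is. Item 1 cannot use that period, and a unit of item 2 made there is paid for by $w_{21}$ or by a changeover term. Only two other periods remain, so at most two of the four units go uncounted.

## 2. The junction inequalities

Choose any $p$ items and number them $1,\dots,p$. For each item $r$ choose integers $0\le j_r<q_r\le D_r(T)$. Call a period *late* for item $r$ if it comes after $t_{r,j_r}$.

Each period $t\le t_{r,q_r}$ is either *skipped* by item $r$ or placed in one of five sets. The set determines the period's term $a_{rt}$:

| set | $W_r$ | $Y_r$ | $Z_r$ | $YZ_r$ | $WZ_r$ |
|---|---|---|---|---|---|
| $a_{rt}$ | $w_{rt}$ | $y_{rt}$ | $c_{rt}z_{rt}$ | $y_{rt}+c_{rt}z_{rt}$ | $w_{rt}+c_{rt}z_{rt}$ |

The coefficients $c_{rt}$ in the table are positive integers, and $c_{rt}=0$ in all other periods. We put $a_{rt}=0$ if $t$ is skipped or $t>t_{r,q_r}$.

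Each item $r\ge2$ has one designated *junction*. This is a late period $i_r\in W_r$ together with the maximal string of $l'(r)\ge1$ consecutive periods of $Z_r$ that follows it. Its *length* and *compensating interval* are

$$l(r)=\min\{l'(r),\,q_r-j_r\},\qquad CS_r=\{i_r,\dots,i_r+l(r)\}.$$

Item 1 may also have a junction. If it has none, put $l(1)=0$ and $CS_1=\emptyset$. The junction inequality is

$$L:=\sum_{r=1}^p\sum_t a_{rt}\ \ge\ R:=\sum_{r=1}^p\bigl(q_r-l(r)\bigr).\tag{JI}$$

For an item $r$ and periods $i\le t$ with $t\in Z_r$, we use the following notation:

- $m$ is the number of periods of $Y_r\cup YZ_r$ in $\{i,\dots,t\}$, and $n$ is the number of periods of $Z_r$ there.
- $i''$ is the first period from $i$ on that is not in $WZ_r$.
- $j_k(i)=\min\{D_k(i-1),\,j_k\}$ for each item $k$.

The *compensation condition* for the pair $(i,t)$ is

$$m+c_{ri}\ \ge\ \min\Bigl\{m+n,\ \ q_r-D_r(i''-1),\ \ R-\sum_{k=1}^p j_k(i)\Bigr\}.\tag{MIC}$$

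A *block* of item $r$ is either its junction or an interval whose first period is in $Y_r$. We impose three conditions.

**(i)** Item $r$ skips exactly those periods $t\le t_{r,q_r}$ that are late for it and lie in $\bigcup_{k>r}CS_k$.

**(ii)** $q_k-j_k\le l(r)$ whenever $k<r$.

**(iii)** Each $t\in Z_r\setminus CS_r$ lies in a block such that (MIC) holds for $(i,t)$ for every period $i\le t$ of that block. When the block is the junction, $i=i_r$ is exempt.

In MS every junction begins in demand interval $j_r+1$ of item $r$. All compensating intervals are then late, and (i) is their skipping rule. We read $j_k(i)$ as a number of demands, as their proof does. Condition (iii) contains the convention mentioned in the abstract, and Example 2 shows why it is needed.

**Theorem 1.** *Under conditions (i)–(iii), every binary solution of (1)–(4) satisfies (JI).*

**Proof.** Suppose that some solution has $L<R$.

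*Step 1: credits and targets.* Let $s$ be the largest item with $y_{st}=0$ for all $t\in CS_s$, or $s=0$ if there is none. For $r>s$, let $e_r$ be the first period of $CS_r$ in which the machine is set up for item $r$. Either $e_r=i_r\in W_r$, or $e_r\in Z_r$ and $z_{re_r}=1$ by (3). In both cases $a_{re_r}\ge w_{re_r}$.

Let $K=\bigcup_{r>s}(CS_r\setminus\{e_r\})$. Define the *credit* $g_{rt}$ and the *target* $\tau_r$ by

$$g_{rt}=\begin{cases}a_{rt}+y_{rt}&\text{if } t\in K\text{ and } t \text{ is late for } r,\\ a_{rt}&\text{otherwise,}\end{cases}\qquad \tau_r=\begin{cases}j_r&\text{if } r<s,\\ q_r&\text{if } r\ge s.\end{cases}$$

By (4), the credits add up to at most $L+|K|$. By (ii),

$$\sum_r\tau_r-|K|\ \ge\ \sum_r q_r-\sum_{r<s}l(r+1)-\sum_{r>s}l(r)\ \ge\ R\ >\ L .$$

Hence some item's total credit is below its target.

*Step 2: credit covers production outside $Z_r\setminus CS_r$.* Put $x_{rt}=1$ in the first $\tau_r$ periods in which item $r$ is produced, and $x_{rt}=0$ elsewhere. Let $X_r(t)=\sum_{u\le t}x_{ru}$ and $G_r(t)=\sum_{u\le t}g_{ru}$. By (1),

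$$\min\{D_r(t),\tau_r\}\le X_r(t)\le\tau_r.\tag{5}$$

We claim that

$$g_{rt}\ge x_{rt}\quad\text{unless } t\in Z_r\setminus CS_r,\tag{6}$$

and that for $t\notin Z_r$ this holds without counting the $z$-term.

Let $x_{rt}=1$ and $t\notin Z_r\setminus CS_r$. Then $y_{rt}=1$ and $t\le t_{r,\tau_r}$. If period $t$ carries a $w$-term or a $y$-term, that term equals 1. Otherwise $t$ is skipped or lies in $Z_r\cap CS_r$, so it is late and lies in some $CS_k$ with $k\ge r$. Lateness forces $\tau_r>j_r$, so $r\ge s$. Then $k>s$, since $k=r=s$ would contradict the choice of $s$. If $t\ne e_k$, then $t\in K$ earns the credit $y_{rt}=1$. If $t=e_k$, then $r=k$ by (4), and $a_{rt}\ge w_{rt}=1$. This proves the claim.

*Step 3: the first shortfall.* Since $X_r(T)=\tau_r$, Step 1 gives an earliest period $t$ in which $G_r(t)<X_r(t)$ for some item $r$. Then $g_{rt}<x_{rt}$, so $x_{rt}=y_{rt}=1$, and $t\in Z_r\setminus CS_r$ by (6). In the block given by (iii), let $i$ be the earliest period with $y_{ri}=\dots=y_{rt}=1$.

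Suppose first that the block is the junction and $i=i_r$. Since $t$ is late and the machine is set up in $i_r$, we have $r>s$ and $e_r=i_r$. The other $l(r)$ periods of $CS_r$ therefore lie in $K$, and each earns a credit. Since the junction extends beyond $CS_r$, we have $l(r)=q_r-j_r$. Thus $G_r(t)\ge X_r(i-1)+l(r)\ge q_r\ge X_r(t)$, a contradiction.

Otherwise (MIC) holds for $(i,t)$. Either $i$ starts the block and $c_{ri}=0$, or $z_{ri}=1$ by (3). So the $y$-terms and $z$-terms of item $r$ in periods $i,\dots,t$ add up to at least $m+c_{ri}$. We take the three entries of (MIC) in turn.

(a) Let $c_{ri}\ge n$. In periods $i,\dots,t$, the $z$-term of period $i$ covers the at most $n$ units made in $Z_r$, and Step 2 covers the other units. Since $G_r(i-1)\ge X_r(i-1)$, we get $G_r(t)\ge X_r(t)$.

(b) Let $m+c_{ri}\ge q_r-D_r(i''-1)$. As $x_{rt}=1$ and $i''\le t$, we have $X_r(i''-1)<\tau_r$, so $X_r(i''-1)\ge D_r(i''-1)$ by (5). Periods $i,\dots,i''-1$ carry $w$-terms. Hence $G_r(t)\ge X_r(i''-1)+m+c_{ri}\ge q_r\ge X_r(t)$.

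(c) Let $m+c_{ri}\ge R-\sum_k j_k(i)$. For each item $k$, the period $\theta=t_{k,j_k(i)}$ precedes $i$ and is not late for $k$. So $\sum_{u\le\theta}a_{ku}=G_k(\theta)\ge X_k(\theta)\ge j_k(i)$. Hence $L\ge\sum_k j_k(i)+m+c_{ri}\ge R$.

Each case is a contradiction. ∎

**Remark 1.** The inequalities (VI) of MS, the subject of their Theorem 1, are the following special case:

- $j_r=q_r-1$, and item 1 has no junction.
- The periods that are not late belong to $W_r$, the sets $YZ_r$ and $WZ_r$ are empty, and all coefficients are 1.
- Every period of $Z_r$ other than $i_r+1$ follows a period of $Y_r\cup Z_r$.

Here $l(r)=1$ for $r\ge2$, which gives (ii). Tracing a string of $Z_r$ backwards leads to a period of $Y_r$ or to $i_r$, which gives a block. In that block $m+c_{ri}\ge1=q_r-D_r(i''-1)$ for every $i\ne i_r$, which gives (iii). Finally, $R=\sum_r(q_r-1)+1$.

**Example 2.** MS state (MIC) only for blocks that start in $Y_r$. They do not say what is required of the periods of $Z_r$ outside such blocks, although their proof applies compensation to all periods outside the compensating intervals. Some requirement is necessary.

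In Example 1, replace $w_{24}$ by $z_{24}$. We still have $l(2)=2$ and $CS_2=\{1,2,3\}$. All the printed conditions hold, the compensation condition vacuously. Yet making item 1 in periods 1, 2 and item 2 in periods 3, 4 gives $L=1<2$. Condition (iii) excludes this inequality. Inside $CS_r$ it asks nothing beyond positive coefficients.

**Remark 2.** The number of uncounted units in $CS_r$ can exceed $l(r)$. For instance, if $l(3)=1$, items 1 and 2 can each take one of the two periods of $CS_3$. This is why Step 1 charges the items below $s$ item by item, and only the remaining loss interval by interval.

**Remark 3.** Condition (ii), which MS also impose, cannot be dropped. Their Example 3 has $q_1-j_1=3>l(2)=2$. Making item 1 in periods 10–13 and item 2 in periods 14–17 gives its lefthand side the value 5, against a righthand side of 6.

## 3. Adding skipped periods

MS go on to let every item skip a further common set $S$ of $b$ periods. Their junction skip inequality is

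$$L\ge R-b.\tag{JSI}$$

Let $b_{rh}$ be the number of periods of $S$ up to $t_{r,h}$, and let $V_r(j)=\max_{0\le h\le j}(h-b_{rh})$. This is the quantity they write as $W(rj)$. Their skip condition changes two entries of (MIC):

- The entry $q_r-j$, where $j=D_r(i''-1)$, is lowered to $q_r-b-V_r(j)$.
- The last entry is printed as $\sum_kV_k(j_k(i))$. We take $R-b-\sum_kV_k(j_k(i))$ to be intended, since MS note that $b=0$ should give back (JI).

MS assert, without giving a proof, that (JSI) is then valid. This is false however the last entry is read.

**Example 3.** Item 1 has demands in periods 3 and 7, and item 2 in periods 4 and 7. Take $q_1=q_2=2$, $j_1=j_2=1$ and $S=\{4\}$. Give item 2 the junction $\{5,6\}$, so that $l(2)=1$ and $R-b=2$. Consider

$$y_{11}+z_{12}+w_{13}+w_{17}+w_{21}+w_{22}+w_{23}+w_{25}+z_{26}+w_{27}\ge2 .$$

The junction lies in the second demand interval of both items, and (ii) holds. The only period of a set $Z_r\setminus CS_r$ is period 2 of item 1, in the block $\{1,2\}$. For $i=1,2$ we have $m+c_{1i}=1=q_1-b-V_1(0)$, so the skip condition of MS holds.

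Now set up and produce item 1 in periods 1 and 2. Set up item 2 in periods 4–6 and produce it in periods 4 and 6. The only changeovers are $z_{11}=z_{24}=1$. This solution is feasible, and the lefthand side equals 1.

In this example the allowance for the skipped period is spent twice. Item 1 spends it through the lowered entry, and item 2 spends it by producing in $S$. Leaving that entry at $q_r-j$ restores validity.

**Theorem 2.** *Let every item skip a set $S$ of $b$ periods in addition to the periods in (i). Assume (ii), and assume (iii) with (MIC) replaced by*

$$m+c_{ri}\ \ge\ \min\Bigl\{m+n,\ \ q_r-D_r(i''-1),\ \ R-b-\sum_{k=1}^pV_k(j_k(i))\Bigr\}.$$

*Then every binary solution of (1)–(4) satisfies (JSI).*

**Proof.** Suppose that $L<R-b$. Define $s$, $K$, the targets and the credits as before, but also add $y_{rt}$ to $g_{rt}$ for every item $r$ and every $t\in S$. By (4), the credits add up to at most $L+|K|+b<R+|K|$. So some item again misses its target.

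The claim of Step 2 holds for $t\in S$ because $g_{rt}\ge y_{rt}$, and it holds for all other periods as before. In Step 3 only case (c) changes.

In that case, for each item $k$ and each $h\le j_k(i)$, we have $G_k(t_{k,h})\ge X_k(t_{k,h})\ge h$. None of this credit comes from $K$, and at most $b_{kh}$ of it comes from $S$. The terms of item $k$ before period $i$ therefore add up to at least $V_k(j_k(i))$. Hence $L\ge\sum_kV_k(j_k(i))+m+c_{ri}\ge R-b$, a contradiction. ∎

**Remark 4.** The corrected entry agrees with that of MS whenever $V_r(j)=j-b$, and in particular when $b=0$. Example 3 shows that in general it cannot be lowered even by one unit. Theorem 2 covers Example 4 of MS, with the items numbered in reverse order.

## 4. Future Directions

We have dealt only with validity, and it remains to determine which of these inequalities are facets. Step 1 uses the fact that each item has a single junction, and it would be useful to find suitable targets when an item has several. One could also ask for the best righthand side of (JSI) under the original skip condition.
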